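# The ISS Lyapunov–Krasovskii theorem with pointwise dissipation for smooth functionals: a sharp logarithmic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov–Krasovskii functional (LKF) that dissipates only in terms of the current solution value does not, in general, certify input-to-state stability (ISS) of a time-delay system. For LKFs in dissipative form, we show that it does whenever the functional has a Lipschitz derivative and a quadratic lower bound in the current value. This covers every continuous quadratic LKF, with no growth restriction on the vector field or on the dissipation rate $\alpha\in\mathcal K_\infty$. We also determine how much smoothness is needed. Given a quadratic lower bound and a rate satisfying a doubling condition, it suffices that the Lipschitz constant of the derivative on the ball of radius $R$ be $o(\log\alpha(R))$. Every nondecreasing bound that is not $o(\log \alpha(R))$ admits a planar counterexample. The main tool is a dimension-free inequality showing that smooth functionals are small, on average, along trains of thin spikes.

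**Keywords:** nonlinear control systems, input-to-state stability, time-delay systems, Lyapunov–Krasovskii functionals.

## 1. Introduction

Input-to-state stability (ISS) [17] is the standard way to express that a nonlinear system tolerates bounded disturbances. For time-delay systems it is usually proved with a Lyapunov–Krasovskii functional (LKF) $V$; see the survey [5]. The basic theorem [15, 10] asks $V$ to decay at a rate expressed through $V$ itself. Computations often deliver only
$$\dot V\le-\alpha(|x(t)|)+\chi(\|u\|),\tag{1}$$
where the negative term sees nothing but the current value of the solution. Such a *pointwise dissipation* gives global asymptotic stability in the absence of inputs [11], and it gives integral ISS [3]. It was conjectured in [6] that it also gives ISS; see also [5, Conjecture 4].

A counterexample was recently presented by De Iuliis and Pepe [7], and a stronger one is reported in [2]. The question is therefore which additional hypothesis restores the conjecture. Known answers restrict the growth of the vector field or require $\alpha$ to dominate an upper bound on $V$ [6, 4, 12]. Others, due to Kankanamalage, Lin and Wang [9] and to Mironchenko, Wirth, Chaillet and Brivadis [14], prescribe the sign of $\dot V$ whenever $V$ is large compared with the input.

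In this paper we show that smoothness of the functional can replace these hypotheses. Suppose that $V(\phi)\ge c|\phi(0)|^2$, and let $L(R)$ be the Lipschitz constant of the Fréchet derivative $DV$ on the ball of radius $R$.

- If $L$ is bounded, then (1) implies ISS for every $\alpha\in\mathcal K_\infty$, whatever the growth of the vector field. In particular, the conjecture is true for all continuous quadratic LKFs.
- If $\alpha$ satisfies a doubling condition, it is enough that $L(R)=o(\log\alpha(R))$.
- Both statements are sharp. For a quadratic rate, for example, $L(R)=o(\log R)$ guarantees ISS and $L(R)=O(\log R)$ does not.

We obtain ISS in the stronger form of $V$-ISS, introduced in [14]. When $L$ is bounded and the rate is quadratic, the estimate is exponential. This proves the conjecture on exponential stability in [5, Conjecture 3] for functionals with a Lipschitz derivative.

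The mechanism is as follows. Inequality (1) forces a solution along which $V$ does not decrease to be small most of the time. Hence ISS can fail only through tall, thin spikes that keep $V$ large. We prove that a smooth functional barely detects them: spikes of height $R$ occupying a fraction $w$ of the time give $V$ an average of order at most $R^2L/\log(1/w)$, whatever their number and position.

Section 2 states the results, and Section 3 compares them with the literature and gives an example. Section 4 proves the estimate on spikes, from which Section 5 derives the main theorem. Section 6 constructs the counterexamples.

*Notation.* We write $\mathbb R_+=[0,\infty)$, $\mathbb N=\{1,2,\dots\}$ and $r_+=\max\{r,0\}$. The Euclidean norm is $|\cdot|$, and $\mathbf 1_A$ is the indicator of a set $A$. Given $\theta>0$, the space $\mathcal X^n=C([-\theta,0],\mathbb R^n)$ carries the norm $\|\phi\|=\max_s|\phi(s)|$. For an input, $\|u\|$ is the essential supremum of $|u|$. Fréchet derivatives are measured in operator norm. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones.

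## 2. Preliminaries and main result

### 2.1. Time-delay systems

We study
$$\dot x(t)=f(x_t,u(t)),\tag{2}$$
where $x_t(s)=x(t+s)$ for $s\in[-\theta,0]$, and $u:\mathbb R_+\to\mathbb R^m$ is measurable and essentially bounded.

**Assumption 1.** The map $f:\mathcal X^n\times\mathbb R^m\to\mathbb R^n$ is continuous, is Lipschitz in its first argument on bounded subsets of $\mathcal X^n\times\mathbb R^m$, and satisfies $f(0,0)=0$.

Each initial state $x_0$ and input $u$ then determine a unique maximal solution, with history $x_t(x_0,u)$. A bounded maximal solution is defined on all of $\mathbb R_+$ [5, Theorem 2].

### 2.2. Definitions

**Definition 2.1 (Pointwise dissipation).** A continuous $V:\mathcal X^n\to\mathbb R_+$ is an *LKF candidate* if, for some $\psi_1,\psi_2\in\mathcal K_\infty$,
$$\psi_1(|\phi(0)|)\le V(\phi)\le\psi_2(\|\phi\|)\qquad\forall\phi\in\mathcal X^n.\tag{3}$$
It *dissipates pointwise* for (2), with rate $\alpha\in\mathcal K_\infty$ and gain $\chi\in\mathcal K_\infty$, if for all $\phi$ and $u$,
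$$\dot V_u(\phi):=\limsup_{h\to0^+}\frac{V(x_h(\phi,u))-V(\phi)}h\le-\alpha(|\phi(0)|)+\chi(\|u\|).\tag{4}$$

This is the *dissipative form* of [14], which is the form used in the conjecture.

**Definition 2.2 ($V$-ISS).** System (2) is *$V$-ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all solutions satisfy
$$V(x_t)\le\beta(V(x_0),t)+\gamma(\|u\|)\qquad\forall t\ge0.$$
It is *ISS* if this holds with $\|\cdot\|$ in place of $V$.

We use the following result from [14, Proposition 2.6 and Theorem 4.2].

**Theorem 2.3 (Superposition [14]).** *Let Assumption 1 hold and let $V$ be an LKF candidate. Then $V$-ISS implies ISS. Moreover, (2) is $V$-ISS if there are $\gamma_0,\gamma_1,\gamma_2\in\mathcal K_\infty$ with the following two properties.*

- *($V$-UGS) All solutions satisfy $V(x_t)\le\gamma_0(V(x_0))+\gamma_1(\|u\|)$ for all $t\ge 0$.*
- *($V$-ULIM) For all $\varepsilon,r>0$ there is $\tau\ge0$ such that, whenever $V(x_0)\le r$ and $\|u\|\le r$, we have $V(x_t)\le\varepsilon+\gamma_2(\|u\|)$ for some $t\in[0,\tau]$.*

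Smoothness will be required only of an upper bound on $V$.

**Definition 2.4 (Smooth majorant).** For a differentiable $U:\mathcal X^n\to\mathbb R$, let $L_U(R)$ be the least Lipschitz constant of $DU$ on $\{\|\phi\|\le R\}$. We call $U$ a *smooth majorant* of an LKF candidate $V$ if $V\le U$, $U(0)=0$, and $L_U(R)<\infty$ for all $R>0$. With $\psi_1$ as in (3), its *condition number* is
$$\kappa(R):=\frac{R^2L_U(\sqrt n\,R)}{\psi_1(R)},\qquad R>0.\tag{5}$$

Finally, $\alpha\in\mathcal K_\infty$ is *doubling* if $\sup_{s\ge1}\alpha(2s)/\alpha(s)<\infty$. All powers and all concave rates are doubling.

### 2.3. Main result

**Theorem 2.5 (ISS with pointwise dissipation).** *Let Assumption 1 hold. Let $V$ dissipate pointwise for (2) with rate $\alpha\in\mathcal K_\infty$, and let $V$ have a smooth majorant with condition number $\kappa$. Assume that, as $R\to\infty$, one of the following holds:*

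*(a) $\kappa(R)$ is bounded;*

*(b) $\alpha$ is doubling and $\kappa(R)=o(\log\alpha(R))$.*

*Then (2) is $V$-ISS, and hence ISS.*

**Corollary 2.6 (Quadratic and homogeneous LKFs).** *Let Assumption 1 hold and let $V$ dissipate pointwise for (2), with rate $\alpha\in\mathcal K_\infty$ and gain $\chi$. Assume one of the following:*

*(i) $DV$ is globally Lipschitz and $V(\phi)\ge c|\phi(0)|^2$ for some $c>0$ (in this case set $p=2$);*

*(ii) $V$ is positively homogeneous of degree $p\ge2$ and $DV$ is Lipschitz on the unit ball.*

*Then (2) is $V$-ISS. If $\alpha(s)=as^p$ with $a>0$, there are $\lambda,C>0$, independent of $f$, such that*
$$V(x_t)\le2e^{-\lambda t}V(x_0)+C\chi(\|u\|)\qquad\forall t\ge0.\tag{6}$$

Case (ii) contains every LKF that is a continuous quadratic form or a continuous homogeneous polynomial on $\mathcal X^n$. Cross terms, multiple integrals and any number of delays are allowed.

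The logarithm in Theorem 2.5 cannot be improved.

**Theorem 2.7 (Sharpness).** *Let $\alpha\in\mathcal K_\infty$ be doubling, and let $\ell:\mathbb R_+\to[1,\infty)$ be nondecreasing with*
$$\limsup_{R\to\infty}\frac{\ell(R)}{\log\alpha(R)}>0.$$
*Then there are a system (2) with $n=m=2$ and $\theta=1$ satisfying Assumption 1, a $C^\infty$ functional $V$, and constants $c,C>0$ such that:*

*(i) $c|\phi(0)|^2\le V(\phi)\le C\|\phi\|^2$ for all $\phi$, and $L_V(R)\le C\ell(R)$ for all $R>0$;*

*(ii) $V$ dissipates pointwise, with a rate that is at least $\alpha$ on $[1,\infty)$;*

*(iii) the system has periodic solutions of arbitrarily large amplitude, produced by uniformly bounded inputs, so it is not ISS.*

Given a nondecreasing $\ell\ge1$, say that an LKF candidate $V$ is *of class $\ell$* if $V(\phi)\ge c|\phi(0)|^2$ and $L_V\le C\ell$ for some $c,C>0$.

**Corollary 2.8 (Exact threshold).** *Consider all systems (2) satisfying Assumption 1 and all LKF candidates of class $\ell$.*

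*(i) Let $\alpha$ be doubling. Pointwise dissipation with a rate that is at least $\alpha$ for large arguments always implies ISS if and only if $\ell(R)=o(\log\alpha(R))$.*

*(ii) Pointwise dissipation with an arbitrary $\mathcal K_\infty$ rate always implies ISS if and only if $\ell$ is bounded.*

## 3. Discussion

### 3.1. Relations to existing results

The main theorem of [14], which extends [9], obtains $V$-ISS from pointwise dissipation when the same functional is a *UGS LKF*. This means that $\dot V_u(\phi)\le0$ whenever $V(\phi)\ge\tilde\chi(\|u\|)$, for some $\tilde\chi\in\mathcal K_\infty$. Theorem 2.5 allows $V$ to increase at arbitrarily high levels under a fixed input. On the other hand, [14] needs no smoothness and also covers the implication form, which we do not treat.

The results of [6] bound the growth of $f$, or require $\alpha$ to dominate an integral upper bound on $V$. Those of [4] combine a quadratic rate with a one-sided quadratic bound on $\phi(0)^\top Pf(\phi,\cdot)$. In [12], the rate must dominate the speed at which some function $Q(x(t))$ can increase. Corollary 2.6 needs none of these comparisons for ISS.

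The functional of [7] satisfies $\frac12|\phi(0)|^2\le V(\phi)\le\frac32\|\phi\|^2$ and has a quadratic rate. It is defined by a maximum over the delay interval. Theorem 2.5 shows that no counterexample with such bounds and rate can have a smooth majorant with $L_U(R)=o(\log R)$.

If $V(\phi)\le\int|\phi|^2d\mu$ for a finite measure $\mu$, the estimate on spikes that we need follows at once from Fubini's theorem. Every continuous quadratic form has such a bound, by Grothendieck's theorem [16]. Smooth functionals need not have any integral bound. For $n=\theta=1$, the functional
$$U(\phi)=\sum_{j\ge1}j^{-2}2^{-j}\|\phi\|_{L^{2^j}}^2$$
has a globally Lipschitz derivative, because the derivative of $\|\cdot\|_{L^p}^2$ is $2p$-Lipschitz. Along a $1$-periodic train of unit spikes of width $w=e^{-2^j}$, it is at least of order $j^{-2}2^{-j}$. By contrast, any $\int\bar\alpha(|\phi|)d\mu$ with $\bar\alpha\in\mathcal K_\infty$ has time average $O(w)$.

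Our key estimate, Lemma 4.1, has its origin in Banach space geometry. For pairwise disjoint sets, its qualitative form goes back to the work of Wells [18] and Hájek [8] on smooth functions on $c_0$. We borrow their idea of hiding one coordinate among many others of the same height. The time shifts of a spike train can overlap arbitrarily, so we need a version for overlapping sets, which we have not found in the literature. An analogous passage to overlapping sets is known for polynomials of bounded degree [1]. The last step of our proof is a standard size-biasing argument, as in [13].

### 3.2. Example

Let $x=(y,z)^\top\in\mathbb R^2$, let $u(t)\in\mathbb R^2$, and consider
$$\dot x(t)=\begin{pmatrix}y(t-1)-y(t)\\0\end{pmatrix}+G(x_t,u(t))\begin{pmatrix}-z(t)\\y(t)\end{pmatrix}-\frac{x(t)}{(1+|x(t)|^2)^{3/4}}+\frac{u(t)}{(1+|x(t)|^2)^{1/2}}.$$
Here $G$ is any scalar function for which Assumption 1 holds. This is a weakly damped oscillator with delayed feedback and an arbitrary frequency. For $V(\phi)=|\phi(0)|^2+\int_{-1}^0\phi_1(s)^2ds$ we find
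$$\frac d{dt}V(x_t)=-\big(y(t)-y(t-1)\big)^2-\alpha(|x(t)|)+\frac{2x(t)^\top u(t)}{(1+|x(t)|^2)^{1/2}},\qquad\alpha(s)=\frac{2s^2}{(1+s^2)^{3/4}}.$$
The last term is at most $2\|u\|$. By Corollary 2.6, the system is $V$-ISS for every $G$.

This $V$ is not a UGS LKF. Indeed, $\dot V_u(\phi)>0$ when $\phi(0)=(0,\frac12)^\top$, $\phi_1(-1)=0$ and $u\equiv(0,1)^\top$, and $V(\phi)$ is unbounded over such $\phi$. Constant histories show that no rate for $V$ exceeds $\alpha(s)\sim2\sqrt s$. Thus the rate neither is quadratic nor dominates the integrand. The condition of [12] also fails for $Q(x)=|x|^2$, whose derivative can be of order $\|x_t\|^2$.

## 4. Smooth functionals and thin spikes

### 4.1. An inequality for sparse random sets

Let $S$ be a finite set, and give $\mathbb R^S$ the maximum norm. Call $F:\mathbb R^S\to\mathbb R$ *saturated* if $F(y)$ depends only on the numbers $\min\{y(s),1\}$, $s\in S$.

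**Lemma 4.1 (Sparse random sets).** *Let $F:\mathbb R^S\to\mathbb R$ be saturated and differentiable, with $|F|\le1$, $\|DF\|\le1$, and $DF$ Lipschitz with constant $1$. Let $q\in\mathbb N$, and let $A$ be a random subset of $S$ with $\mathbb P(s\in A)\le4^{-q}$ for every $s\in S$. Then*
$$\big|\mathbb E F(\mathbf 1_A)-F(0)\big|\le\frac{14}q.$$

The bound does not depend on $S$, and the events $\{s\in A\}$ may be arbitrarily correlated. The idea is to build a random vector $Y$ from small, almost centered steps, which hardly change the mean of $F$. The vector $Y$ reaches height $1$ on many independent copies of $A$, so that one prescribed copy can be hidden among them.

**Proof.** *Step 1: construction.* Set $M=4^q$, $N=M^2$ and $\delta=1/(q\log2)$. Let $A_1,\dots,A_N$ be independent copies of $A$. Independently of them, let $\xi_{i,j}$, for $1\le i\le N$ and $1\le j\le3q$, be independent and uniform on $\{0,1\}$. We say that $i$ *survives* if $\xi_{i,j}=1$ for all $j$.

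For $s\in S$ and $0\le j\le3q$, put
$$Z_j(s)=\sum_{i=1}^N\mathbf 1_{A_i}(s)\,\xi_{i,1}\cdots\xi_{i,j},$$
where the empty product is $1$. Define
$$\Delta_k(s)=\frac{\mathbf 1_{A_k}(s)}{M+\sum_{i<k}\mathbf 1_{A_i}(s)}\quad(1\le k\le N),\qquad\Delta_{N+j}(s)=\frac{2Z_j(s)}{Z_{j-1}(s)}-1\quad(1\le j\le3q),$$
with $\Delta_{N+j}(s)=0$ if $Z_{j-1}(s)=0$. Let $Y=\delta\sum_{k=1}^{N+3q}\Delta_k$.

*Step 2: if $i$ survives, then $Y\ge1$ on $A_i$.* Let $s\in A_i$. Then $Z_j(s)\ge1$ for all $j$. We use $t\ge\log(1+t)$ and telescope the two groups of increments:
$$\sum_k\Delta_k(s)\ge\log\frac{M+Z_0(s)}M+\log\frac{2^{3q}Z_{3q}(s)}{Z_0(s)}\ge\log\frac{2^{3q}}M=q\log2.$$

*Step 3: the increments hardly change $F$.* For $B\subset S$, let $F_B(y)=F(\mathbf 1_B+\mathbf 1_{S\setminus B}\,y)$. This function satisfies the same derivative bounds as $F$ and does not depend on the coordinates in $B$. We work in either of two settings:

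- the original probability, with $B=\emptyset$;
- the probability conditioned on $\{A_i=B,\ i\text{ survives}\}$, for a fixed $i$ and a fixed $B$ with $\mathbb P(A=B)>0$.

For $k\le N$, let $\mathcal F_k$ be generated by $A_1,\dots,A_k$. For $k>N$, let it be generated by all the sets and by the $\xi_{l,j}$ with $j\le k-N$. In both settings, for every $s\notin B$,
$$\begin{aligned}&0\le\Delta_k(s)\le M^{-1},&&\mathbb E[\Delta_k(s)\mid\mathcal F_{k-1}]\le M^{-2}&&(k\le N),\\&|\Delta_k(s)|\le1,&&\mathbb E[\Delta_k(s)\mid\mathcal F_{k-1}]=0&&(k>N).\end{aligned}$$
In the second setting this holds because the index $i$ contributes nothing outside $B$, while the variables with other indices keep their joint law.

Apply $|F_B(y+h)-F_B(y)-DF_B(y)h|\le\frac12\|h\|^2$ to each increment restricted to $S\setminus B$, and take expectations. Summing gives
$$\big|\mathbb E F_B(Y)-F(\mathbf 1_B)\big|\le\delta\frac N{M^2}+\frac{\delta^2}2\Big(\frac N{M^2}+3q\Big)\le\delta+2q\delta^2\le\frac6q.$$
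In the second setting, $F_B(Y)=F(Y)$ by Step 2 and saturation. Therefore
$$|\mathbb E F(Y)-F(0)|\le\frac6q,\qquad\big|\mathbb E[F(Y)\mid A_i=B,\ i\text{ survives}]-F(\mathbf 1_B)\big|\le\frac6q.\tag{7}$$

*Step 4: removing the conditioning.* Let $W$ be the number of survivors. It is binomial with mean $N2^{-3q}=2^q$, so its variance is at most $2^q$. Survival is independent of the sets. Averaging the second inequality in (7) over the law of $A$ and over $i$ thus gives
$$\big|\mathbb E[2^{-q}W\,F(Y)]-\mathbb EF(\mathbf 1_A)\big|\le\frac6q.$$
Since $|F|\le1$,
$$\big|\mathbb E[2^{-q}W\,F(Y)]-\mathbb EF(Y)\big|\le\mathbb E|2^{-q}W-1|\le2^{-q/2}\le\frac2q.$$
These two bounds and the first inequality in (7) prove the lemma. $\square$

### 4.2. Averages along a signal

**Proposition 4.2 (Averaging inequality).** *Let $U$ be a smooth majorant of an LKF candidate, $R>0$ and $q\in\mathbb N$. Let $x:[0,2\theta]\to\mathbb R^n$ be continuous with $|x|\le R$, and suppose that the set $\{t:|x(t)|>R/q\}$ has measure at most $4^{-q}\theta$. Then*
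$$\frac1\theta\int_\theta^{2\theta}U(x_t)\,dt\le\frac{300\,nR^2L_U(\sqrt n\,R)}q.$$

**Proof.** Put $\rho=\sqrt n\,R$ and $L=L_U(\rho)$. Since $U\ge0$ and $U(0)=0$, we have $DU(0)=0$. Hence $\|DU\|\le L\rho$ and $0\le U\le L\rho^2/2$ on the ball of radius $\rho$. In particular $L>0$, by (3).

Choose a grid $-\theta=s_0<\dots<s_J=0$ so fine that each $x_t$, $t\in[\theta,2\theta]$, is within $R/q$ of its piecewise linear interpolant. Let $\varphi_0,\dots,\varphi_J$ be the hat functions of the grid, and let $e_1,\dots,e_n$ be the standard basis. Define
$$S=\{0,\dots,J\}\times\{1,\dots,n\}\times\{-1,1\}\times\{1,\dots,q\}$$
and the linear map $\Lambda:\mathbb R^S\to\mathcal X^n$,
$$\Lambda y=\frac Rq\sum_{(j,k,\epsilon,l)\in S}\epsilon\,y(j,k,\epsilon,l)\,\varphi_j\,e_k.$$
Then $\|\Lambda\|\le2\rho$, and $\Lambda$ maps $[0,1]^S$ into the ball of radius $\rho$.

Let $t$ be uniformly distributed on $[\theta,2\theta]$, and set
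$$A_t=\{(j,k,\epsilon,l)\in S:\ \epsilon\,e_k^\top x(t+s_j)>lR/q\}.$$
By hypothesis, each point of $S$ belongs to $A_t$ with probability at most $4^{-q}$. At the nodes, each component of $\Lambda\mathbf 1_{A_t}$ differs from that of $x_t$ by at most $R/q$. Hence $\|x_t-\Lambda\mathbf 1_{A_t}\|\le2\rho/q$, and
$$U(x_t)\le U(\Lambda\mathbf 1_{A_t})+2L\rho^2/q.\tag{8}$$

Let $\omega(r)$ equal $0$ for $r\le0$, $3r^2-2r^3$ on $[0,1]$, and $1$ for $r\ge1$. Then $|\omega'|\le\frac32$ and $\omega'$ is $6$-Lipschitz. Applying $\omega$ coordinatewise, define $F_0(y)=U(\Lambda\omega(y))$. This function is saturated, with $F_0(0)=0$ and $F_0(\mathbf 1_A)=U(\Lambda\mathbf 1_A)$.

We have $|F_0|\le L\rho^2/2$. By the chain rule, $\|DF_0\|\le3L\rho^2$, and $DF_0$ has Lipschitz constant at most
$$L(3\rho)^2+L\rho\cdot2\rho\cdot6=21L\rho^2.$$
Lemma 4.1, applied to $F_0/(21L\rho^2)$, gives $\mathbb E\,U(\Lambda\mathbf 1_{A_t})\le294L\rho^2/q$. Together with (8), this proves the claim. $\square$

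## 5. Proof of Theorem 2.5

Fix a solution of (2), and write $v(t)=V(x_t)$ and $\Gamma=\chi(\|u\|)$. By (4), the continuous function $v(t)+\int_0^t(\alpha(|x(s)|)-\Gamma)\,ds$ has a nonpositive upper right Dini derivative everywhere. Hence
$$v(t_2)\le v(t_1)-\int_{t_1}^{t_2}\alpha(|x(s)|)\,ds+(t_2-t_1)\Gamma,\qquad0\le t_1\le t_2.\tag{9}$$
By (3), the solution is bounded on bounded time intervals, so it is defined on $\mathbb R_+$.

We first show that, over two delay periods, pointwise dissipation becomes a dissipation in terms of $V$ itself.

**Proposition 5.1 (Decay over two delay periods).** *Let $V$ dissipate pointwise and have a smooth majorant $U$ with condition number $\kappa$. For $r>0$, put $R=\psi_1^{-1}(2r)$, choose an integer $q=q(r)\ge1200\,n\,\kappa(R)$, and set*
$$\sigma_0(r)=\min\Big\{\frac r2,\ \theta\,4^{-q}\alpha\Big(\frac Rq\Big)\Big\},\qquad\sigma_0(0)=0.$$
*Then*
$$v(t+2\theta)\le v(t)-\sigma_0(v(t))+3\theta\Gamma\qquad\forall t\ge0.\tag{10}$$

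**Proof.** By time invariance we may take $t=0$. Let $r=v(0)$. If $r\le2\theta\Gamma$, then $\sigma_0(r)\le\theta\Gamma$, and (10) follows from (9).

Now let $r>2\theta\Gamma$. By (9), $v\le2r$ on $[0,2\theta]$, and so $|x|\le R$ there. If $\int_0^{2\theta}\alpha(|x|)\,ds\ge\sigma_0(r)$, then (10) again follows from (9).

Otherwise, Markov's inequality shows that $\{s\in[0,2\theta]:|x(s)|>R/q\}$ has measure at most $4^{-q}\theta$. By Proposition 4.2 and (5), there is $t_*\in[\theta,2\theta]$ with
$$v(t_*)\le U(x_{t_*})\le\frac{300\,n\,\kappa(R)\psi_1(R)}q\le\frac{\psi_1(R)}4=\frac r2.$$
Then $v(2\theta)\le r/2+\theta\Gamma\le r-\sigma_0(r)+\theta\Gamma$. $\square$

**Proof of Theorem 2.5.** Take $q=\lceil1200\,n\,\kappa(R)\rceil$. Since $L_U$ is finite and nondecreasing, $\sigma_0$ has a positive lower bound on each compact subset of $(0,\infty)$.

We claim that $\sigma_0(r)\to\infty$ as $r\to\infty$. In case (a) this holds because $q$ is bounded for large $R$. In case (b), $q=o(\log\alpha(R))$. The doubling property gives $\log\alpha(R)=O(\log R)$, so $R/q\ge1$ for large $R$. It then gives $\alpha(R/q)\ge C_0^{-1-\log_2q}\alpha(R)$, where $C_0$ is the doubling constant. Hence
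$$4^{-q}\alpha(R/q)\ge\alpha(R)^{1-o(1)}\to\infty,$$
which proves the claim.

It follows that
$$\sigma(r):=\frac1{1+r}\int_0^r\inf_{\tau\ge s}\sigma_0(\tau)\,ds$$
is of class $\mathcal K_\infty$ and satisfies $\sigma\le\sigma_0$.

Let $v_j=v(2j\theta)$ and $\gamma_2=\sigma^{-1}\circ(6\theta\chi)$. By (10),
$$v_j\ge\gamma_2(\|u\|)\quad\Rightarrow\quad v_{j+1}\le v_j-\tfrac12\sigma(v_j).\tag{11}$$
In all cases, (9) gives $v(t)\le v_j+2\theta\Gamma$ on $[2j\theta,2(j+1)\theta]$. By induction, $v_j\le\max\{v_0,\gamma_2(\|u\|)+2\theta\Gamma\}$ for all $j$. Therefore
$$v(t)\le v_0+\gamma_2(\|u\|)+4\theta\chi(\|u\|)\qquad\forall t\ge0,$$
which is $V$-UGS.

Next let $v_0\le r$ and $\varepsilon>0$. As long as $v_j>\varepsilon+\gamma_2(\|u\|)$, (11) shows that the sequence drops by at least $\sigma(\varepsilon)/2$ at each step. Hence $v_j\le\varepsilon+\gamma_2(\|u\|)$ for some $j\le2r/\sigma(\varepsilon)$. This is $V$-ULIM with $\tau=4\theta r/\sigma(\varepsilon)$. Theorem 2.3 completes the proof. $\square$

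**Proof of Corollary 2.6.** Take $U=V$. In case (ii), homogeneity gives $V(\phi)\ge\psi_1(1)|\phi(0)|^p$ and $L_V(R)=L_V(1)R^{p-2}$. So in both cases we may take $\psi_1(R)=cR^p$ with $c>0$, and $\kappa$ is bounded on $(0,\infty)$. Theorem 2.5(a) applies.

If $\alpha(s)=as^p$, use a constant $q$ in Proposition 5.1. Then $\sigma_0(r)=\mu r$, where
$$\mu=\min\{\tfrac12,\ 2a\theta\,4^{-q}q^{-p}/c\}.$$
Thus $v_{j+1}\le(1-\mu)v_j+3\theta\Gamma$. Iterating and using (9) gives (6) with $\lambda=\mu/(2\theta)$ and $C=5\theta/\mu$. $\square$

## 6. Sharpness of the logarithmic threshold

The counterexample replaces a maximum over the history, as used in [7], by $L^p$ norms with $p\approx\log\alpha(R)$. These norms detect spikes of width $1/\alpha(R)$, and their curvature is of order $p$. One state component carries the spikes. The other is slowly charged by the input and supplies the energy that each spike dissipates.

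**Proof of Theorem 2.7.** Write $\phi=(\phi_1,\phi_2)$, $(y,z)=\phi(0)$ and $y_d=\phi_1(-1)$. The letter $C$ denotes positive constants independent of $\phi$ and $j$.

*Step 1: a smooth spike detector.* By the hypothesis on $\ell$, we can choose numbers $R_j\ge1$ and even integers $p_j\ge2$, $j\in\mathbb N$, such that
$$R_{j+1}\ge2R_j,\qquad p_{j+1}\ge2p_j,\qquad\log\alpha(R_j)\le p_j\le C\ell(R_j).$$
Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Since $\zeta\ge0$ and $\zeta''$ is bounded, $\zeta'^2\le C\zeta$. Define
$$N_j(\phi)=\Big(\int_{-1}^0\phi_1(s)^{p_j}ds\Big)^{1/p_j},\qquad b(\phi)=\sum_{j\ge1}R_j^2\,\zeta\big(N_j(\phi)/R_j\big).$$
The $j$-th term vanishes when $\|\phi\|\le R_j$. Hence the sum is finite on bounded sets, $b$ is $C^\infty$, and $0\le b(\phi)\le\frac43\|\phi\|^2$.

Where $N_j>0$, Hölder's inequality gives $\|DN_j\|\le1$ and $\|D^2N_j\|\le(p_j-1)/N_j$. So the second derivative of the $j$-th term has norm at most $Cp_j$. Its first derivative has norm at most $CR_j\,\zeta(N_j/R_j)^{1/2}$.

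Let $J$ be the number of indices with $R_j<\|\phi\|$. Then $J\le\sum_{j\le J}p_j\le C\ell(\|\phi\|)$. Summing, and using the Cauchy–Schwarz inequality for the first derivative, we obtain
$$\|D^2b(\phi)\|\le C\ell(\|\phi\|),\qquad\|Db(\phi)\|^2\le C\ell(\|\phi\|)\,b(\phi).\tag{12}$$

*Step 2: the functional.* Let $\eta$ be smooth, with $-1\le\eta'\le0$, $\eta_0:=\eta(0)>0$, and $\eta=0$ on $[1/37,\infty)$. Set
$$H(y,b)=\frac{y^2}{1+y^2}+b+(1+y^2)\,\eta\Big(\frac b{1+y^2}\Big)-\eta_0,\qquad V(\phi)=z^2+H(y,b(\phi)).$$
For $b\ge0$, writing $\tau=b/(1+y^2)$, we have $0\le\partial_bH\le1$ and $\partial_yH=2yh$, where
$$h=(1+y^2)^{-2}+\eta(\tau)-\tau\eta'(\tau)\ge(1+y^2)^{-2}.$$
Also $\eta_0y^2\le H(y,0)\le H(y,b)\le(1+\eta_0)y^2+b$. This gives the two-sided bound on $V$ in (i).

Since $\eta(\tau)$ vanishes for $\tau\ge1/37$, the quantities $|\partial_y^2H|$, $\sqrt b\,|\partial_y\partial_bH|$ and $b\,|\partial_b^2H|$ are bounded. The chain rule and (12) give $\|D^2V(\phi)\|\le C\ell(\|\phi\|)$. This proves (i).

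*Step 3: the system.* Define $d(s)=s^{-2}\int_2^3\alpha(r|s|)\,dr$ for $|s|\ge\frac12$, and $d(s)=d(\frac12)$ otherwise. The function $d$ is positive and locally Lipschitz. The function $\varrho(s)=s^2d(s)$ is even, is of class $\mathcal K_\infty$ on $\mathbb R_+$, and satisfies
$$\alpha(2s)\le\varrho(s)\le\alpha(3s)\qquad(s\ge\tfrac12).$$

Along any continuous signal,
$$\frac d{dt}b(x_t)=\sum_jc_j(x_t)\big(y(t)^{p_j}-y(t-1)^{p_j}\big),\qquad c_j=\frac{R_j\,\zeta'(N_j/R_j)}{p_jN_j^{p_j-1}}\ge0,$$
where $c_j=0$ if $N_j\le R_j$. Put
$$g(\phi)=\sum_jc_j(\phi)\,\frac{(y^{p_j}-y_d^{p_j})_+}y,$$
with $g=0$ at $y=0$. Each quotient is continuous and vanishes for $|y|\le|y_d|$. Elsewhere its gradient is bounded by a multiple of $|y|^{p_j-2}$. Hence $g$ is Lipschitz on bounded sets. Moreover, $yg\ge0$ and $\frac d{dt}b\le yg$.

Let $K:\mathbb R_+\to[1,\infty)$ be locally Lipschitz and nondecreasing; it is chosen in Step 4. Consider
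$$\begin{aligned}\dot y&=-\frac{y\,d(y)+g}{2h}+u_1K(b)\,z,\\\dot z&=-\frac{z\,d(z)}2-u_1K(b)\,yh+\frac{u_2z}{1+z^2},\end{aligned}\tag{13}$$
where $b$, $g$ and $h$ are evaluated at $x_t$. This system satisfies Assumption 1.

Along its solutions, $V(x_t)$ is locally absolutely continuous. The terms containing $u_1$ cancel, so almost everywhere
$$\frac d{dt}V(x_t)=2z\dot z+2yh\dot y+\partial_bH\,\frac d{dt}b\le-\varrho(y)-\varrho(z)+2|u_2|.$$
Since $\max\{|y|,|z|\}\ge|x|/2$, integration gives (4) with rate $s\mapsto\varrho(s/2)$ and gain $s\mapsto2s$. This proves (ii).

*Step 4: large periodic solutions.* Fix $j$. Let $y:\mathbb R\to[0,6R_j]$ be smooth and $1$-periodic. In each period, let it equal $6R_j$ on an interval of length $e^{-p_j}$ and vanish outside an interval of length $2e^{-p_j}$. Along this signal:

- $g=0$ and $b$ is constant, by periodicity;
- $N_j\ge6R_j/e>2R_j$, and so $b\ge R_j^2\ge(1+y^2)/37$;
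- consequently $h=(1+y^2)^{-2}$.

Let $\bar\varrho$ be the mean of $\varrho(y(t))$ over a period. By the doubling property,
$$\bar\varrho\le2e^{-p_j}\alpha(18R_j)\le\frac{2\alpha(18R_j)}{\alpha(R_j)}\le C_1,$$
with $C_1$ independent of $j$. Define the $1$-periodic function $z>0$ by
$$z(t)^2=2+C_1-\frac{y(t)^2}{1+y(t)^2}-\int_0^t\big(\varrho(y(s))-\bar\varrho\big)\,ds.\tag{14}$$
The integral has absolute value at most $\bar\varrho$, so $1\le z^2\le2+2C_1$.

Let $K_j$ be the maximum of $|\dot y+y\,d(y)/(2h)|$ along this signal. It does not depend on $K$. We can therefore choose $K$ so that $K(R_j^2)\ge K_j$ for all $j$. Define
$$u_1=\frac{\dot y+y\,d(y)/(2h)}{K(b)\,z},\qquad u_2=\frac{(1+z^2)\big(\bar\varrho+\varrho(z)\big)}{2z^2}.$$
Then $|u_1|\le1$ and $0\le u_2\le C_1+\varrho(\sqrt{2+2C_1})$, uniformly in $j$.

The first equation of (13) holds by the definition of $u_1$. The second, multiplied by $2z$, becomes
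$$2z\dot z=-2yh\dot y-\varrho(y)+\bar\varrho,$$
which is the derivative of (14). Thus $(y,z)$ is a periodic solution of (13) that reaches norm at least $6R_j$, under an input bounded independently of $j$.

ISS would give $\limsup_{t\to\infty}|x(t)|\le\gamma(\|u\|)$ for all these solutions. This is impossible because $R_j\to\infty$, which proves (iii). $\square$

**Proof of Corollary 2.8.** For an LKF of class $\ell$, take $U=V$ and $\psi_1(R)=cR^2$. Then $\kappa(R)=O(\ell(\sqrt n\,R))$.

(i) Suppose $\ell=o(\log\alpha)$. Replace the given rate by its minimum with $\alpha$; the result is doubling and equals $\alpha$ for large arguments. Since $\log\alpha(\sqrt n\,R)=\log\alpha(R)+O(1)$, Theorem 2.5(b) applies. The converse is Theorem 2.7.

(ii) If $\ell$ is bounded, Theorem 2.5(a) applies. If it is unbounded, choose $0=r_0<r_1<\cdots$ with increasing gaps and $\ell(r_j)\ge j$. The piecewise linear function with $\alpha(r_j)=j$ is a concave $\mathcal K_\infty$ function, and $\ell(r_j)\ge\log\alpha(r_j)$ for $j\ge1$. Theorem 2.7 then provides a counterexample. $\square$

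## 7. Conclusion and perspectives

For LKFs in dissipative form, the pointwise dissipation conjecture holds for all continuous quadratic functionals and, more generally, under a bound on the condition number of a smooth majorant. For functionals with a quadratic lower bound and a doubling rate $\alpha$, the admissible growth of the Lipschitz constant of the derivative is exactly $o(\log\alpha(R))$.

Two questions are left open. The first concerns the implication form of [14]. It gives no information on $\dot V$ while the current value is small compared with the input, so (9) is unavailable. The second is the exact threshold for rates that are not doubling, such as exponential ones.

## References

[1] A. Anshu, S. Ben-David, and S. Kundu. On query-to-communication lifting for adversary bounds. In *Proc. 36th Computational Complexity Conference*, 2021.

[2] L. Brivadis, A. Chaillet, A. Mironchenko, and F. Wirth. Counterexamples in Lyapunov-Krasovskii and input-to-state stability theory. Unpublished report, 2026; cited as described in [14].

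[3] A. Chaillet, G. Göksu, and P. Pepe. Lyapunov–Krasovskii characterizations of integral input-to-state stability of delay systems with non-strict dissipation rates. *IEEE Trans. Automat. Control*, 67(7):3259–3272, 2022.

[4] A. Chaillet, I. Karafyllis, P. Pepe, and Y. Wang. Growth conditions for global exponential stability and exp-ISS of time-delay systems under point-wise dissipation. *Systems Control Lett.*, 178:105570, 2023.

[5] A. Chaillet, I. Karafyllis, P. Pepe, and Y. Wang. The ISS framework for time-delay systems: a survey. *Math. Control Signals Systems*, 35(2):237–306, 2023.

[6] A. Chaillet, P. Pepe, P. Mason, and Y. Chitour. Is a point-wise dissipation rate enough to show ISS for time-delay systems? *IFAC-PapersOnLine*, 50(1):14356–14361, 2017.

[7] V. De Iuliis and P. Pepe. A candidate counterexample to a conjecture on ISS for time-delay systems. arXiv:2609.22491, 2026.

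[8] P. Hájek. Smooth functions on $c_0$. *Israel J. Math.*, 104:17–27, 1998.

[9] H. G. Kankanamalage, Y. Lin, and Y. Wang. On Lyapunov-Krasovskii characterizations of input-to-output stability. *IFAC-PapersOnLine*, 50(1):14362–14367, 2017.

[10] I. Karafyllis, P. Pepe, and Z.-P. Jiang. Input-to-output stability for systems described by retarded functional differential equations. *Eur. J. Control*, 14(6):539–555, 2008.

[11] N. N. Krasovskii. *Stability of Motion*. Stanford University Press, 1963.

[12] E. Loko, A. Chaillet, Y. Wang, I. Karafyllis, and P. Pepe. Growth conditions to ensure input-to-state stability of time-delay systems under point-wise dissipation. In *Proc. 63rd IEEE Conference on Decision and Control*, pages 7902–7907, 2024.

[13] R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.*, 23(3):1125–1138, 1995.

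[14] A. Mironchenko, F. Wirth, A. Chaillet, and L. Brivadis. A superposition approach for the ISS Lyapunov-Krasovskii theorem with pointwise dissipation. arXiv:2603.15346, 2026.

[15] P. Pepe and Z.-P. Jiang. A Lyapunov–Krasovskii methodology for ISS and iISS of time-delay systems. *Systems Control Lett.*, 55(12):1006–1014, 2006.

[16] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49(2):237–323, 2012.

[17] E. D. Sontag. Smooth stabilization implies coprime factorization. *IEEE Trans. Automat. Control*, 34(4):435–443, 1989.

[18] J. Wells. Differentiable functions on $c_0$. *Bull. Amer. Math. Soc.*, 75:117–118, 1969.
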